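# Exponentially Many Basis Changes and a PSPACE-Hard Limit for the Fully Convergent Reduced Jacobian Scheme

Claude

*Autonomous unpublished manuscript*

El Maghri and Elboulqe proved full convergence of their reduced Jacobian scheme FC-RJM under hypotheses that include a finite number of basis changes. We show that neither this number nor the limit can be controlled efficiently, already for two linear criteria on a box. Our results hold for every basis rule and all feasible steplengths in $]0,1]$, provided that the iterates have a Pareto KKT-stationary accumulation point. First, on a suitable box of dimension $4n+2$, at least $2^n$ basis changes occur. Second, computing the limit to within distance 1 is PSPACE-hard. Neither phenomenon occurs on a box with one linear criterion. The examples have prescribed starting points and data of polynomial bit length, and their side lengths differ by exponential factors.

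**Keywords:** multicriteria optimization; reduced gradient method; basis changes; full convergence; lower bounds; PSPACE-hardness

**AMS Subject Classification:** 90C29; 90C52; 90C60

## 1 Introduction

A multicriteria optimization problem usually has many Pareto solutions. A descent method that needs no scalarization parameters chooses among them through its own dynamics. Once its whole sequence is known to converge, it is natural to ask how much work this choice takes and whether it can be predicted.

Such methods go back to Mukai [16] and to Fliege and Svaiter [12]. For linear constraints, El Maghri and Elboulqe [8] extended the reduced gradient method of Wolfe [19]. They later introduced the variant FC-RJM [9], whose scalar case is due to Wang [18]. For quasiconvex criteria, under nondegeneracy and a basis hypothesis $(\mathcal H)$, a bounded FC-RJM sequence converges if the number of basis changes is finite [9, Theorem 4.2]. No bound on this number is given there. Its average is below one on all but one of the reported test problems.

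For the simplex method, exponential examples originate with Klee and Minty [13] and are tailored to a pivot rule. Morin, Prabhu and Zhang [15] gave one for the gravitational method. Bounds valid for every pivot rule were obtained for the active-set method by Disser and Mosis [6] and by Bach, Disser, Huiberts and Mosis [2], who maximize nonlinear, nonconcave objectives. Concerning prediction, the closest work is that of Fearnley and Savani [11], following [1, 7]. They proved that finding the solution reached by Dantzig's rule on a general linear program is PSPACE-complete. See also [5] for online gradient descent.

Here we obtain both kinds of lower bound for FC-RJM, with only two linear criteria and only bound constraints. They apply to every choice of bases and of steplengths in $]0,1]$ that produces a stationary accumulation point. Theorem 4.1 gives $2^n$ basis changes in dimension $4n+2$. Thus "finite" in [9] cannot be improved to "polynomial", whether by Wolfe's criterion or by any other rule. Theorem 4.2 shows that the limit point, which is what full convergence adds to global convergence, is PSPACE-hard to locate to within distance 1. Both proofs use badly scaled boxes, and both compare the scheme with a set of batteries connected in parallel.

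## 2 FC-RJM outline

The criteria are $f_j(x)=g_j\cdot x$, $j=1,\dots,r$, and the feasible set is $X=\prod_{i=1}^m[0,L_i]$ with $L_i>0$. Its standard form $x+s=L$, $(x,s)\ge0$, is nondegenerate, and a basis $\mathcal B$ contains exactly one of $x_i,s_i$ for each $i$. A point is Pareto KKT-stationary, in brief *stationary*, iff it minimizes some convex combination of the criteria over $X$.

Let $X_{\mathcal B}\supset X$ be defined by the nonbasic constraints alone: $x_i\ge0$ if $x_i$ is nonbasic, and $x_i\le L_i$ if $s_i$ is nonbasic. By formula (6) and Lemma 3.1 of [9], the FC-RJM direction at $x$ is

$$d=\operatorname{proj}_{X_{\mathcal B}}(x-g)-x,\quad\text{where } g\in\operatorname{conv}\{g_1,\dots,g_r\}\text{ satisfies } g_j\cdot d\le g\cdot d\ \ (\forall j).\tag{1}$$

It follows that $d$ is the unique minimizer of $\max_jg_j\cdot d+\frac12\|d\|^2$ over $X_{\mathcal B}-x$.

**Algorithm FC-RJM (with arbitrary rules):**

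1. At $x^\nu\in X$, select any basis whose basic variables are positive.
2. Compute $d^\nu$ by (1).
3. Select any $h_\nu\in\,]0,1]$ such that $x^{\nu+1}=x^\nu+h_\nu d^\nu\in X$, and repeat.

We call the resulting sequence a *run*. If $d^\nu=0$, we continue it with the same basis and unit steps. A run is *successful* if it has a stationary accumulation point. The *standard run* takes the largest admissible $h_\nu$ and exchanges a basic variable only when it vanishes.

**Remark 2.1** Armijo's condition is automatic for linear criteria. The sequences studied in [9] are runs, and they are successful under $(\mathcal H)$ by [9, Theorem 4.1]. If $r=1$, each coordinate is monotone. The standard run then makes at most $m$ basis changes, and the $i$th coordinate of its limit is $0$, $L_i$ or $x_i^0$, according to the sign of the $i$th cost.

## 3 The cell model

A *cell* has a weight $w_i>0$, a threshold $\theta_i$, and a charge $y_i$ in a compact interval $I_i$. Let $\Lambda$ be a Lipschitz function with $\Lambda(0)=0$, and call $\mu=\dot\Lambda$ the *voltage*. The charge obeys

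$$\dot y_i\in\mu-\theta_i-N_{I_i}(y_i),$$

where $N$ denotes the normal cone. Thus a cell either *moves* with velocity $\mu-\theta_i$ or *rests* at an end of $I_i$ against which it is pushed. This is the stop operator of hysteresis theory [4].

A *circuit* consists of finitely many cells and a *reservoir* of weight $W>0$, linked by the balance equation

$$W\Lambda(t)+\sum_iw_i\big(y_i(t)-y_i(0)\big)=Q(t).\tag{2}$$

For continuous piecewise affine $Q$ with $Q(0)=0$, there is a unique Lipschitz solution. Indeed, eliminating $\Lambda$ gives on each piece the gradient flow of a linear function on a box, for a fixed inner product [3, Theorem 3.1]. The circuit is *closed* if $Q=0$. In that case, almost everywhere,

$$\mu=\sum_{i\text{ moving}}w_i\theta_i\Big/\Big(W+\sum_{i\text{ moving}}w_i\Big).\tag{3}$$

The first estimate below is classical [4].

**Lemma 3.1** *Let $W\ge1$ and $\sum w_i\le1/20$. Consider two solutions with the same weights and thresholds, whose initial charges and interval ends differ by at most $\varepsilon\ge0$. In the supremum norm on any $[0,t]$,*

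$$\|\tilde y_i-y_i\|\le2\|\tilde\Lambda-\Lambda\|+\varepsilon,\qquad\|\tilde\Lambda-\Lambda\|\le2\|\tilde Q-Q\|+\varepsilon .$$

*The first inequality does not require (2).*

*Proof* The function $p=\Lambda-\theta_it-y_i$ increases only when $y_i$ is at its upper end, and decreases only when it is at its lower end. If $\tilde p-p>\|\tilde\Lambda-\Lambda\|+\varepsilon$, then $\tilde y_i<y_i-\varepsilon$, so $\tilde p$ cannot increase and $p$ cannot decrease. By symmetry, $\|\tilde p-p\|\le\|\tilde\Lambda-\Lambda\|+\varepsilon$, which gives the first inequality. By (2), $\|\tilde\Lambda-\Lambda\|\le\|\tilde Q-Q\|+\frac1{10}(\|\tilde\Lambda-\Lambda\|+\varepsilon)$, which gives the second. □

We now turn a closed circuit into a bicriteria problem. Assume that its data are rational and that its thresholds are integers, not all zero. Multiplying all weights, including $W$, by a common factor does not affect the motion, so we make them integers. Then

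$$\frac{d}{dt}\sum w_i\theta_iy_i=-W\mu^2-\sum w_i\dot y_i^2 .$$

If $\dot y\neq0$, some moving cell has $\theta_i\ne0$ by (3), and the right side is at most $-1/2$. The circuit therefore reaches an equilibrium by the time $\bar T=1+2\sum w_i|\theta_i||I_i|$.

Regard the reservoir as a cell with threshold $0$, charge $\Lambda$ and interval $[-H,H]$, where $H=2+\sum w_i|I_i|$. It stays at distance at least 2 from its ends. Split each cell whose weight is not a square into identical cells with square weights, using the base 4 expansion. Now $w_i=a_i^2$ with positive integers $a_i$. For a positive integer $K$ clearing all denominators, put

$$x_i=Ka_i(y_i-\min I_i),\qquad L_i=Ka_i|I_i|,\qquad c_i=\theta_ia_i,\qquad\Gamma=1+\max|\theta_i|,$$

$$f_1(x)=(c-\Gamma a)\cdot x,\qquad f_2(x)=(c+\Gamma a)\cdot x.\tag{4}$$

The point $x^0$ corresponds to the initial charges. Given a run, let $z$ be its piecewise affine interpolation with $z(h_0+\dots+h_{\nu-1})=x^\nu$, continued by its limit if $\sum h_\nu<\infty$. Let $\hat y(t)$ be the charges corresponding to $z(Kt)$.

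The next proof uses the usual comparison of a monotone flow with its discretization (cf. [14]), together with the Lyapunov function of [9, Lemma 4.1].

**Proposition 3.1** *Let $0<\zeta\le1$ and $K\ge4\|c\|^2\bar T/\zeta^2$. The standard run for (4) is successful. Moreover, every successful run has the following properties.*

(i) *It converges, and $|\hat y_i(t)-y_i(t)|\le\zeta$ for all $i$ and $t\ge0$.*

(ii) *Suppose that cell $i$ rests at its upper (resp. lower) end during $[t',t'']$, that $|\int_{t'}^{t''}(\mu-\theta_i)\,dt|>4\zeta$, and that $\Lambda$ varies by more than $2\zeta$ after $t''$. Then $s_i$ (resp. $x_i$) is nonbasic in some iteration whose time interval meets $]Kt',Kt''[$.*

*Proof* In (1) we have $g=c-\mu_\nu a$ with $|\mu_\nu|\le\Gamma$, and $\Gamma|a\cdot d|\le-\mu_\nu\,a\cdot d$. If $a\cdot d>0$, then $\mu_\nu=-\Gamma$, so $g>0$ and $d\le0$, a contradiction. The other sign is symmetric, so $a\cdot d=0$. The run thus stays in $P=\{x\in X:a\cdot x=a\cdot x^0\}$, and the projection inequality gives

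$$(d^\nu+c)\cdot(x'-x^\nu-d^\nu)\ge0\qquad(\forall x'\in P).\tag{5}$$

In particular $\|d^\nu\|^2\le-c\cdot d^\nu$ and $\|d^\nu\|\le\|c\|$. A stationary point of $P$ minimizes $c\cdot x$ over $P$.

Suppose that $\sum h_\nu<\infty$ for the standard run. Then the run converges, and all late iterations end with an exchange. Some coordinate would equal each of $0$ and $L_i$ infinitely often, which is impossible. Hence $\sum h_\nu=\infty$, while $\sum h_\nu\|d^\nu\|^2<\infty$. Passing to the limit in (1) along a subsequence with $d^\nu\to0$ gives a stationary accumulation point.

(i) Let $x(\tau)$ correspond to $y(\tau/K)$. Then $x(\tau)\in P$ and $(\dot x+c)\cdot(x'-x)\ge0$ for $x'\in P$. At $z=x^\nu+hd^\nu$ with $0\le h\le1$, this and (5) give

$$\frac{d}{d\tau}\frac12\|z-x\|^2\le-(1-h)(d^\nu+c)\cdot d^\nu\le\min\{\|c\|^2/4,\,-c\cdot\dot z\}.\tag{6}$$

The resulting bound also holds on the constant continuation, where (5) is true with $d=0$ because the run is successful.

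We may replace $x(\tau)$ in (6) by any constant minimizer $x^*$ of $c\cdot x$ over $P$. Hence $\frac12\|z-x^*\|^2+c\cdot z$ is nonincreasing. Taking for $x^*$ a stationary accumulation point proves convergence.

By (6), $\|z-x\|\le\|c\|\sqrt{K\bar T}$ up to time $K\bar T$. Afterwards $x(\tau)$ is a constant minimizer, and the same monotonicity lets the distance grow by at most $\|c\|$. So always $\|z-x\|\le2\|c\|\sqrt{K\bar T}\le K\zeta$.

(ii) By (i) and the last hypothesis, $\sum h_\nu>Kt''$. Let $0$ index a copy of the reservoir. This coordinate stays at distance at least $K>\|d^\nu\|$ from its bounds, so $d_0^\nu=\mu_\nu a_0$. If $x_i$ were nonbasic throughout, then $d_i^\nu\ge(\mu_\nu-\theta_i)a_i$. Integrating and using (i) would give $2\zeta\ge\int_{t'}^{t''}(\mu-\theta_i)\,dt-2\zeta$, contrary to the hypothesis at the upper end. The lower end is symmetric. □

## 4 Worst-case analysis

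In both constructions the cells are arranged in levels. In the spirit of [13], each level makes the one below it act twice. To *mirror* a cell is to negate its threshold, charge and interval. Mirroring a whole closed circuit negates $\Lambda$. Even levels are used as described and odd levels are mirrored. We discuss each level in its own orientation unless stated otherwise.

### 4.1 Basis changes

**Theorem 4.1** *For every $n\ge1$ there are a box of dimension $m=4n+2$, two linear criteria and a starting point, given by integers of $O(n^2)$ bits, such that every successful run changes its basis at least $2^n$ times.*

*Proof* Put $W=10^{4n+4}$, $v_k=(5W)^k$ and $T_k=10^k$. Level $k=1,\dots,n$ has four cells of weight 1, with

$$\theta=v_k(1,1,-2,1),\qquad I_i=[0,\ell_i],\qquad\ell=v_kT_k(61,62,8,65).$$

Its reference state is $v_kT_k(1,2,0,5)$. Add a *probe* of weight 1, threshold 0 and interval $[0,1]$. Let $e_n=0$ and $e_{k-1}=120e_k+800m/W$. Then $e_k\le7m\,120^n/W\le10^{-3}$.

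Say that a *call of level $k$* starts at a given time if:

- level $k$ is within $e_kv_kT_k$ of its reference state in each coordinate;
- the cells of level $k-1$, if $k\ge2$, are at their lower ends;
- for a time $6T_k$, the set of moving cells of higher levels is constant and their thresholds sum to zero.

Start level $n$ in its reference state and all other cells at their lower ends. A call of level $n$ then starts at time 0.

During a call of level $k$, (3) gives $|\mu|\le6v_k/W$. The four cells therefore move monotonically and stop at times $T_k,2T_k,4T_k,5T_k$, with errors at most $e'T_k$, where $e'=e_k+36/W$. These times delimit five phases. The thresholds of the moving cells of level $k$ sum successively to

$$v_k,\quad0,\quad-v_k,\quad v_k,\quad0 .$$

The moduli of the thresholds of lower levels sum to at most $6v_{k-1}$. By (3), the voltage in phases 1, 3 and 4 is therefore $5v_{k-1}$, $-5v_{k-1}$ and $5v_{k-1}$, with error at most $(5m+6)v_{k-1}/W\le6mv_{k-1}/W$.

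Let $k\ge2$, and measure charges in units of $v_{k-1}T_{k-1}$. The mirrored level $k-1$ starts at $-(61,62,8,65)$. In phase 1 its third cell reaches 0. Each of its other cells gains 60, with error at most

$$120e'+60m(1+2e')/W\le e_{k-1}.$$

Level $k-2$, if present, is driven to its upper ends, which are the lower ends in the orientation of level $k-1$. Phase 2 is longer than $6T_{k-1}$, so it begins with a call of level $k-1$.

In phase 3 every cell of level $k-1$ is driven down by more than 65, so it reaches its lower end. Phase 4 then acts like phase 1, and phase 5 begins with a second call. There are thus $2^{n-1}$ disjoint calls of level 1.

In each of them the probe rests at its upper, lower and upper end during $[1,2]$, $[21,22]$ and $[41,42]$, respectively. We have $|\mu|\ge4$, with constant sign, on each of these intervals and for one further unit of time. Proposition 3.1(ii) with $\zeta=1/2$ yields two basis changes per call.

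Finally, $W$ is a square, so the dimension is $4n+2$. All the numbers, including a suitable $K$, have $O(n^2)$ bits. □

### 4.2 The limit point

Given an even $n\ge2$ and natural numbers $q$ and $p_{k,1},p_{k,2}$ ($1\le k\le n$) in binary, define predicates on the integers by

$$\Phi_0(z):\ z\ne0,\qquad\Phi_k(z):\ \neg\Phi_{k-1}(z+p_{k,1})\ \text{ or }\ \neg\Phi_{k-1}(z+p_{k,2}).$$

In the *subset-sum game*, two players alternately pick one number from the pairs $k=n,\dots,1$. The second player wins if the sum is $q$. She has a winning strategy iff $\Phi_n(-q)$ is false, and deciding this is PSPACE-complete ([10, Lemma 2], based on [17]).

We first build a *nominal* circuit that makes exactly repeated recursive calls. A small perturbation of it will then evaluate $\Phi_n(-q)$.

**The nominal circuit.** Put

$$Z=1+q+\sum p_{k,l},\qquad\omega=\frac1{1000(n+1)},\qquad\kappa=\frac{\omega}{1+\omega},\qquad\varrho=\frac{\omega^2(\omega\kappa/8)^n}{144Z},$$

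$$\eta=\lceil360(n+1)/\varrho\rceil^{-1},\qquad v_0=10,\qquad\Theta_k=100v_k/\eta,\qquad v_{k+1}=1000\Theta_k,\qquad T_k=220^k.$$

Starting from $G_0=2$ and $\beta_0=\omega$, let

$$\begin{aligned}\gamma_k&=\omega(G_{k-1}+4\beta_{k-1}),&\alpha_k&=\omega(G_{k-1}+2\gamma_k),\\ \beta_k&=\alpha_k+\gamma_k,&G_k&=G_{k-1}-\omega-2\beta_k.\end{aligned}\tag{7}$$

By induction, $\omega\le\beta_k\le5\omega$ and $1\le G_k\le2$ for $k\le n$. At level $k\in\{0,\dots,n\}$ we write $v,\Theta,T$ without index and put $T^+=T_{k+1}$. Primes refer to level $k-1$.

A *call of level $k$* will consist of the following steps, of total duration $T^+$.

| Step | 1 | 2–8 | 9 | 10 | 11–17 | 18 | 19 |
|---|---|---|---|---|---|---|---|
| Mean voltage | $-v$ | first half | $-3v$ | $3v$ | second half | $-3v$ | $-3v$ |
| Duration | $80T-\Delta/v$ | $7T$ | $89T+\Delta/v$ | $15T$ | $7T$ | $T$ | $21T$ |

A *half* has seven steps of duration $T$, and $\Delta$ is the increment of $\Lambda$ over it. For $k=0$ all seven have mean voltage 0. For $k\ge1$ the first six have mean voltages

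$$20\Theta',\quad-8\Theta',\quad-5v',\quad-5v',\quad-3v',\quad-3v'$$

in the orientation of level $k-1$, and the seventh is a call of level $k-1$. The increment of $\Lambda$ over a call is $-368vT$, and $|\Delta|\le vT/50$.

At level $n$ only, the call is followed by a step 20 of mean voltage $3v$ and duration $10T$. Steps that are not calls are *elementary*; each lasts at least 1. Let $t_j$ be the final time of step $j$, and let $\Lambda_j$ be the prescribed value of $\Lambda(t_j)$.

Level $k\ge1$ has the following cells, with intervals $[0,\ell]$. Here $l=1,2$, and $j$ ranges over the steps.

| Cell | Weight | Threshold | Ready charge |
|---|---|---|---|
| $A_l$ | $\alpha_k$ | $-4v$ | $2vT^+$ |
| $B_l$ | $\beta_k$ | $-6v$ | $8vT^+$ |
| $C_l$ | $\gamma_k$ | $-4v$ | $2vT^+$ |
| $R$ | $\omega$ | $-2v$ | $0$ |
| $D$ | $2\beta_k$ | $2v$ | $0$ |
| $E$ | $18\eta$ | $2v$ | $0$ |
| low timer $j$ | $\eta-\xi_j$ | $-\Theta$ | $(4\Theta-16v)T^+$ |
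| high timer $j$ | $\eta+\xi_j$ | $\Theta$ | $\ell-(13\Theta+16v)T^+$ |

Level 0 is the same, except that it has a single triple $A,B,C$, of weights $\omega,2\omega,\omega$. At every level the $B$ cells weigh $2\beta_k$ in total, as do the $A$ and $C$ cells together.

We call $A,B,C,R,D$ the *logic* cells and the others *auxiliary*. The timers produce the voltages, the triples will pass an argument downward, and $R$ will return a truth value. The cells $D,E$ make the surroundings of the two inner calls identical.

Take $\ell=94vT$ for $R$ and $\ell=20vT$ for $D,E$. Every other cell has a *deadline*:

- $t_j$ for the two timers $j$;
- the ends of the first, third and fifth steps of half $l$ for $A_l,B_l,C_l$;
- $t_2,t_{11},t_{18}$ for $A,B,C$ at level 0.

For a cell with ready charge $y$ and deadline $t_j$, choose $\ell$ so that $y+\Lambda_j-\theta t_j$ equals $\ell$ if $\theta<0$, and equals $0$ if $\theta>0$. Since $|\Lambda_j|\le3vt_j$, the high timers have $\ell\le15\Theta T^+$. All other cells of levels at most $k$ have intervals of length at most $5\Theta T^+$. In the *ready state*, level $k$ has its ready charges and all lower levels are at their lower ends.

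The cells of level $k\ge1$ meant to move in step 8 are $R,A_2,B_2,C_2$ and the timers $j\ge8$. In step 17 they are $R,D,E$ and the timers $j\ge17$. These two sets have the same total weight, independent of the $\xi_j$. Let $W_n=G_n+\eta$, and let $W_{k-1}$ be $W_k$ plus that weight. Then $1\le W_k\le3$.

We shall add one more auxiliary cell, of weight $\eta$. Including it, the auxiliary cells weigh at most $60(n+1)\eta$, and all cells together weigh at most $1/20$.

**Lemma 4.1** *One can compute in polynomial time numbers $|\xi_j|\le\eta/10$ at all levels with the following property. The closed circuit of levels $0,\dots,k$ with reservoir weight $W_k$, started in the ready state, follows the prescribed steps, with $\Lambda$ piecewise affine and $|\mu|\le4v_k$. In every elementary step, including those of inner calls:*

(i) *each $\mu-\theta_i$ has constant sign and modulus at least 1;*

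(ii) *a cell that stops strictly inside the step does so within its first nine tenths, and the only logic cells that reach an end at the final instant are $A,B,C$ at their deadlines and $R$ at $t_8,t_{17}$;*

(iii) *at the final instant, each logic charge is at an end or at distance at least 1 from both ends.*

*Proof* We use induction on $k$. First we predict the charges at the times $t_j$. Across a step of mean voltage $\mu_j$ and duration $\tau_j$, replace $y_i$ by the projection of $y_i+(\mu_j-\theta_i)\tau_j$ onto $I_i$. For lower levels during an inner call, use the induction hypothesis instead. The prediction is as follows.

- A cell of level $k$ with a deadline moves until that deadline and then rests.
- At $t_1,t_8,t_9,t_{10},t_{17},t_{19}$ the charge of $R$ is $80vT-\Delta$, $94vT$, $5vT-\Delta$, $80vT-\Delta$, $94vT$, $72vT$. It reaches its upper end in step 20.
- The cells $D,E$ stay at 0 until $t_9$, have charges $15vT$ at $t_{10}$ and $vT+\Delta$ at $t_{17}$, and return to 0 in step 18. They gain $10vT$ in step 20.
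- Lower levels have intervals shorter than $vT$. They are at their lower ends after steps 1, 9, 18, 19, and at their upper ends after steps 10, 20.
- Consider a half with $k\ge1$, in the orientation of level $k-1$. Its first step brings all levels below $k$ to their upper ends. Its second brings them to their lower ends, except for the high timers of level $k-1$. Among these cells, only the following cells of level $k-1$ move in the next four steps: the timers, the $B$ cells from the third step on, and the $A,C$ cells from the fifth. The result is the ready state of level $k-1$.

The prediction does not involve the $\xi_j$ of level $k$. Balance between the two ends of step $j$ reads $2\Theta\sum_{i\ge j}\xi_i=J_j$, where $J_j$ is known and $|J_j|\le3\cdot3v+9v/20\le10v$. These equations determine the $\xi_j$, and $|\xi_j|\le10v/\Theta=\eta/10$.

Next we fill in the steps. In an inner call, use the function $\Lambda$ given by induction. The cells of level $k$ are then monotone. By the definition of $W_{k-1}$, the left side of (2) is affine in time. It vanishes at both ends, hence throughout.

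In an elementary step, measure $t$ and $\Lambda$ from its start. Let $U$ be the set of cells predicted to stop strictly inside it. Substitute in (2) the charge $y_i+\Lambda-\theta_it$ for cells that move throughout, its projection onto $I_i$ for $i\in U$, and a constant for the others. The equation is strictly increasing in $\Lambda$. It defines a piecewise affine $\Lambda(t)$ with the prescribed end values.

By inspection, $|\theta_i|\le|\mu_j|$ for $i\in U$, and $|\mu_j-\theta_i|\ge|\mu_j|/5$ for all $i$. Subtracting the mean balance from the differentiated balance gives

$$|\mu-\mu_j|\le\sum_{i\in U}w_i|\mu_j-\theta_i|\le|\mu_j|/10 .$$

Either $|\mu_j|\ge10$, or $\mu\equiv0$ and all $|\theta_i|\ge20$. This proves (i), and (i) shows that the substituted charges are the true ones.

In the first two steps of a half, the cells of $U$ stop within the fractions $15/17$ and $5/6.2$ of the step. In the other steps they stop within half of it. With the prediction, this gives (ii). A logic cell that has been moving and continues in the same direction for another whole step is at distance at least 1 from both ends. The remaining cases of (iii) follow from the listed charges of $R$ and $D$.

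Finally, the construction takes polynomially many rational operations on numbers of at most exponential magnitude. Each level multiplies a common denominator by an integer of polynomial bit length. This integer comes from $\omega$, $\eta$, $v$, $\Theta$ and the durations, none of which depends on the $\xi_j$. □

Let $\Lambda^\circ,y^\circ$ be the motion for $k=n$ on $[0,t_{20}]$. Before step 18 we have $\Lambda^\circ\ge-348v_nT_n$. Hence its minimum $\Lambda_{\min}=-368v_nT_n$ is attained only at $t_{19}$.

Split $W_n$ into a reservoir of weight $G_n$ and an auxiliary *output cell* $O$ of weight $\eta$, threshold 0 and initial charge 0. Its interval is $[\Lambda_{\min},1+\sum_{i\ne O}|I_i|]$. This leaves the motion unchanged, with $y_O^\circ=\Lambda^\circ$.

**The perturbation.** Put

$$\varepsilon=\omega/v_n,\qquad t_*=1/(20v_n),\qquad\varepsilon_k=\kappa^{n-k}\varepsilon/Z,\qquad\rho_k=(\omega/8)^k\,\omega\varepsilon_0/12,$$

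and let $r_0=2\rho_0$ and $r_k=-2\rho_k$ for $k\ge1$. From now on, signs refer to the orientation of level $n$, and $\sigma_k=(-1)^k$. Make the following changes, each of size at most $\varepsilon$.

- At level $k\ge1$, shift the nonzero end of $A_l$ and $C_l$ by $-p_{k,l}\varepsilon_k$, and that of $B_l$ by $p_{k,l}\varepsilon_k$.
- At every level, move the nonzero ends so as to lengthen the interval of $R$ by $r_k$ and that of $D$ by $-\omega r_k/(2\beta_k)$.
- At level $n$, add $-q\varepsilon_n$ to the initial charges of the $A,C$ cells and $q\varepsilon_n$ to those of the $B$ cells.
- Raise the lower end of $O$ by $\varepsilon$.

The weighted shifts of the ends sum to zero in each triple and in each level.

We first study the perturbed logic cells alone, with reservoir weight $G_n$ and the fixed right side

$$Q=-\sum_{\text{auxiliary}}w_i\big(y_i^\circ-y_i^\circ(0)\big).$$

Let $\tilde\Lambda,\tilde y$ be the solution, and put $u=\tilde\Lambda-\Lambda^\circ$ and $\delta_i=\tilde y_i-y_i^\circ$. By (2) and Lemma 3.1,

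$$G_nu+\sum_{\text{logic}}w_i\delta_i=0,\qquad|u|\le\varepsilon,\qquad|\delta_i|\le3\varepsilon.\tag{8}$$

In particular, $\delta_i-u$ is constant as long as $y_i^\circ$ is farther than $4\varepsilon$ from both ends.

The *check time* of an elementary step is $1/20$ before its end. The *loss* $\pi\ge0$ of $R$ is the integral of $|\dot{\tilde\Lambda}-\theta_R|$ over the times of the current call of its level at which it rests at its nonzero end.

**Lemma 4.2** *Consider an elementary step ending at a time $t$, other than step 20.*

(i) *At its check time, every logic cell that rests in the nominal motion is at the corresponding perturbed end.*

(ii) *If no logic cell nominally reaches an end at $t$, then $u$ is constant on $[t-1/20,\,t+t_*]$. Also, $u=0$ on $[0,t_*]$.*

(iii) *Let $t$ be the time $t_8$ or $t_{17}$ of a call of level $k$, and let $\chi=\sigma_k\delta_R$ at the check time. If $\chi\le r_k$, then $R$ has no loss around $t$. If $\chi\ge r_k+2\rho_k$, then it loses at least $\rho_k$.*

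*Proof* (i) On $[t-1/10,t-1/20]$ the nominal voltage $\mu^\circ$ is constant. Nominally moving cells are at least $1/20$ from their ends, so they also move after the perturbation. For the others put $b_i=|\mu^\circ-\theta_i|\ge1$. Differentiating (8) gives $|\dot u|\le\frac1{20}\max b_i$, the maximum being over those of them that currently move.

The cell with the largest $b_i$ is thus driven toward its end at speed at least $1/2$. It arrives within time $8\varepsilon$ and stays. The same then applies to the next largest, and so on. The total time is at most $64(n+1)\varepsilon<1/20$.

(ii) Continue from the check time with $u$ and all $\delta_i$ constant. A cell that is at an end, or leaves it, is translated together with that end. Logic cells have speed at most $10v_n$, so they travel at most $1/2$ in time $t_*$. By Lemma 4.1(iii), no cell approaches any other end. This continuation is therefore a solution, and uniqueness applies. The argument at time 0 is the same.

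(iii) Here $R$ is the only logic cell that nominally reaches an end at $t$. If we remove that end, the argument of (ii) gives a solution with constant $u$, in which $R$ overshoots its nominal end by $\chi$. When $\chi\le r_k$, this is the actual solution.

In general, let $\pi$ be the loss counted from the check time. The actual $\tilde\Lambda$ solves the system without that end, with $Q$ changed by $\sigma_k\omega\pi$. By Lemma 3.1, $u$ differs from the constant by at most $2\omega\pi\le\pi$. Feasibility at $t$ gives $\chi-2\pi\le r_k$. □

Since $t_*>4\varepsilon$, a cell leaving 0 at a time $t$ covered by (ii) satisfies $\delta_i=u-u(t)$ until it next comes within $4\varepsilon$ of an end. This applies to $R$ at the start of its call, to $D$ at $t_9$, and to the inner triples in a half.

Say that a call of level $k$ has *argument* $z\in\mathbb Z$ if, at its start, $\delta_i=z\varepsilon_k$ for its $A,C$ cells and $\delta_i=-z\varepsilon_k$ for its $B$ cells. Let $\varphi$ be $u$ minus its value at the start of the call.

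**Lemma 4.3** *In a call of level $k$ with argument $z$, the total loss $\pi$ of $R$ is $0$ if $\Phi_k(z)$ is false, and at least $\rho_k$ if it is true. At the last check time of the call,*

$$\varphi=\sigma_k\,\omega\pi/(G_k+\omega).\tag{9}$$

*Proof* The moving logic cells of higher levels weigh $G_k-G_n$. They keep $\delta_i-u$ constant up to the last check time of the call. By (8) and Lemma 4.2, at every check time of the call,

$$G_k\varphi+\sum_{\text{logic, levels}\le k}w_i\delta_i=0.\tag{10}$$

A resting triple contributes zero to this sum. So does a level whose logic cells are all at their lower ends or all at their upper ends. At the last check time only $R$ contributes, with $\delta_R=\varphi-\sigma_k\pi$. This gives (9).

Let $k=0$ and $s=z\varepsilon_0$. At the check time of step 8, the moving logic cells are $R,B,C$. So (10) gives

$$\varphi=\varphi_1:=\omega s/(2+4\omega).$$

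If there is no loss around $t_8$, the same holds in step 9, and afterwards $\delta_D=\varphi-\varphi_1$. At the check time of step 17, the moving logic cells are $R,C,D$, and (10) gives

$$\varphi=\varphi_2:=-\varphi_1(1+\omega)/(1+2\omega).$$

If $z=0$, both values vanish. Otherwise one is negative and the other is at least $\omega\varepsilon_0/3=r_0+2\rho_0$. Lemma 4.2(iii) gives the claim.

Let $k\ge1$. Consider half $l$, assuming that $R$ has had no loss so far, and put $s=(z+p_{k,l})\varepsilon_k$.

In (10), the term $G_k\varphi$, the cells $R,D$ and the other triple contribute $G_{k-1}\varphi$ in total. For $l=1$ this holds because $D$ rests and the second triple moves. For $l=2$, equation (10) in step 9 gives $\varphi=0$. Hence $\delta_D=\varphi$ afterwards, while the first triple rests.

In triple $l$, subtract the shifts of the ends, whose weighted sum is zero. A resting cell then contributes 0. Moving cells $A_l,B_l,C_l$ contribute $\alpha_k(\varphi+s)$, $\beta_k(\varphi-s)$ and $\gamma_k(\varphi+s)$.

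We apply (10) at the check times of the second, fourth and sixth steps of the half. The inner $B$ cells leave 0 after the second step, and the inner $A,C$ cells after the fourth. Using (7), we obtain successively

$$\begin{aligned}
G_{k-1}\varphi+\beta_k(\varphi-s)+\gamma_k(\varphi+s)&=0,&&\text{so }\varphi=\kappa s;\\
G_{k-1}\varphi+\gamma_k(\varphi+s)+2\beta_{k-1}(\varphi-\kappa s)&=0,&&\text{so }\varphi=-\kappa s;\\
G_{k-1}\varphi+2\beta_{k-1}(\varphi-\kappa s)+2\beta_{k-1}(\varphi+\kappa s)&=0,&&\text{so }\varphi=0.
\end{aligned}$$

The inner call thus starts with $\varphi=0$ and has argument $z+p_{k,l}$. Let $\pi'$ be its loss. By (9) at level $k-1$, the quantity in Lemma 4.2(iii) is

$$\chi=-\omega\pi'/(G_{k-1}+\omega).$$

If $\Phi_{k-1}(z+p_{k,l})$ is true, then $\chi\le-\omega\rho_{k-1}/3<r_k$, and $R$ has no loss. If it is false, then $\chi=0=r_k+2\rho_k$, and $R$ loses at least $\rho_k$. The loss never decreases, so the second half needs no analysis when the first has already produced one. □

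**Theorem 4.2** *From a subset-sum game one can compute in polynomial time a box, two linear criteria and a starting point, with integer data, that have the following property. The winner can be read in polynomial time from any point within maximum-norm distance 1 of the limit of any successful run.*

*Hence approximating the limit of FC-RJM to this accuracy is PSPACE-hard, for the standard run and for every other rule whose runs are successful. With three linear criteria with rational coefficients, the same holds for the limit of the vector of criterion values.*

*Proof* The call of level $n$ has argument $-q$. Let $u^*$ be the value of $u$ at its last check time. By Lemma 4.3 and (8), $u^*=0$ if $\Phi_n(-q)$ is false. Otherwise $\varepsilon\ge u^*\ge\omega\rho_n/3=4\varrho\varepsilon$.

By Lemma 4.2(ii), $u=u^*$ on $[t_{19}-t_*,t_{19}+t_*]$. Outside this interval, $\Lambda^\circ\ge\Lambda_{\min}+1/10$. Therefore $\min\tilde\Lambda=\Lambda_{\min}+u^*$.

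Now let $\Lambda,y$ be the motion of the whole perturbed closed circuit. Driving the auxiliary cells by $\tilde\Lambda$ moves each of them by at most $3\varepsilon$ from its nominal charge. So $\tilde\Lambda$ solves the whole perturbed circuit with a right side of norm at most $180(n+1)\eta\varepsilon$. By Lemma 3.1,

$$|\Lambda-\tilde\Lambda|\le360(n+1)\eta\varepsilon\le\varrho\varepsilon\quad\text{on }[0,t_{20}].$$

After $t_{20}$, the high timers of level $n$ cannot gain charge, because $\mu<\Theta_n$ by (3). The cells of level $n$ with negative threshold are within 1 of their upper ends at $t_{20}$. Every remaining cell other than $O$ can gain at most $21v_nT_n$. As $\Lambda^\circ(t_{20})=-338v_nT_n$, balance keeps $\Lambda\ge-341v_nT_n$ forever, and $O$ does not return to its lower end. By (2) and the choice of its upper end, it never reaches that end either. Consequently,

$$y_O(\infty)-\Lambda(\infty)=\max\{0,\ \Lambda_{\min}+\varepsilon-\min\Lambda\}.$$

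This is at least $\varepsilon-\varrho\varepsilon$ if $\Phi_n(-q)$ is false, and at most $\varepsilon-3\varrho\varepsilon$ if it is true.

Apply Proposition 3.1 with $\zeta=\varrho\varepsilon/4$. The resulting problem has polynomial size, and $K\ge4/\zeta$. A point within distance 1 of the limit determines each final charge with error at most $\zeta+1/K$. It therefore determines $y_O(\infty)-\Lambda(\infty)$ with error less than $\varrho\varepsilon$, which decides the game.

For the last assertion, let $O$ and $0$ index copies of the output cell and of the reservoir. Add the criterion

$$f_3(x)=2c\cdot x+x_O/a_O-x_0/a_0 .$$

A bicriteria direction satisfies

$$-c\cdot d=\sum_i|\mu_\nu-\theta_i|\,a_i|d_i|\ \ge\sum_{\theta_i=0}a_i|d_i| .$$

The inequality is clear if $|\mu_\nu|\ge1$. Otherwise $|\mu_\nu-\theta_i|\ge1$ whenever $\theta_i\ne0$. It then follows from $a\cdot d=0$, since the $d_i$ with $\theta_i=0$ share a sign.

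Thus $f_3(d)\le c\cdot d$, and (1) remains true with the third criterion. The directions and the runs are unchanged. So are the stationary points, by [9, Proposition 3.1]. Finally, $f_3-f_1-f_2$ equals $K(y_O-y_0)$ up to a known constant. The limiting values, known to within 1, therefore give $y_O(\infty)-\Lambda(\infty)$ with error at most $2\zeta+3/K<\varrho\varepsilon$. □

**Remark 4.1** For the two criteria (4), the limiting *value* is easy to compute, since it comes from the continuous knapsack problem $\min_Pc\cdot x$. The hardness lies in which solution is selected. The estimate in Proposition 3.1(i) uses only (5). Hence the limit of the projected gradient iteration $x^{\nu+1}=\operatorname{proj}_P(x^\nu-c)$, on a box cut by one equation, is also PSPACE-hard to approximate to within distance 1.

**Remark 4.2** By Remark 2.1, two is the smallest number of linear criteria for which these results can hold on a box. We do not know the best base of the exponential in Theorem 4.1. Since FC-RJM is not invariant under rescaling of the variables, neither theorem is claimed for the unit cube.

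## References

[1] I. Adler, C. Papadimitriou, and A. Rubinstein, *On simplex pivoting rules and complexity theory*, in Proc. IPCO (2014), arXiv:1404.3320.

[2] E. Bach, Y. Disser, S. Huiberts, and N. Mosis, *An unconditional lower bound for the active-set method in almost-linear programming*, arXiv:2507.16648.

[3] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[4] M. Brokate, and J. Sprekels, *Hysteresis and Phase Transitions*, Springer, New York, 1996.

[5] V. Chatziafratis, T. Roughgarden, and J.R. Wang, *On the computational power of online gradient descent*, in Proc. COLT (2019), arXiv:1807.01280.

[6] Y. Disser, and N. Mosis, *An unconditional lower bound for the active-set method on the hypercube*, in Proc. IPCO (2025).

[7] Y. Disser, and M. Skutella, *The simplex algorithm is NP-mighty*, in Proc. SODA (2015).

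[8] M. El Maghri, and Y. Elboulqe, *Reduced Jacobian method*, Journal of Optimization Theory and Applications 179 (2018), pp. 917–943.

[9] M. El Maghri, and Y. Elboulqe, *A reduced Jacobian scheme with full convergence for multicriteria optimization*, preprint, May 24, 2022.

[10] J. Fearnley, and M. Jurdziński, *Reachability in two-clock timed automata is PSPACE-complete*, in Proc. ICALP (2013), arXiv:1302.3109.

[11] J. Fearnley, and R. Savani, *The complexity of the simplex method*, in Proc. STOC (2015), arXiv:1404.0605.

[12] J. Fliege, and B.F. Svaiter, *Steepest descent methods for multicriteria optimization*, Mathematical Methods of Operations Research 51 (2000), pp. 479–494.

[13] V. Klee, and G.J. Minty, *How good is the simplex algorithm?*, in Inequalities III, Academic Press, New York, 1972, pp. 159–175.

[14] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, Journal of the Mathematical Society of Japan 27 (1975), pp. 640–665.

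[15] T.L. Morin, N. Prabhu, and Z. Zhang, *Complexity of the gravitational method for linear programming*, Journal of Optimization Theory and Applications 108 (2001), pp. 633–658.

[16] H. Mukai, *Algorithms for multicriterion optimization*, IEEE Transactions on Automatic Control 25 (1980), pp. 177–186.

[17] S. Travers, *The complexity of membership problems for circuits over sets of integers*, Theoretical Computer Science 369 (2006), pp. 211–229.

[18] C.Y. Wang, *Convergence characterizations of both new pivote method and simplified Levitin–Polyak gradient projection method*, Acta Mathematicae Applicatae Sinica 4 (1981), pp. 37–52, in Chinese.

[19] P. Wolfe, *Methods of nonlinear programming*, in Recent Advances in Mathematical Programming, R.L. Graves and P. Wolfe, Eds., McGraw-Hill, 1963.
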